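# Tuning-Free Huber Estimators Form a Complete Class, up to Constants, for Heavy-Tailed Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Zheng, Zhou and Zhou proposed to fit a Huber regression and its robustification parameter together, by holding a censored second moment of the residuals at a fixed value $k$. Their regression theory covers only an oracle parameter. We prove a deviation bound for the data-driven estimator itself. One choice of $k$ gives a guarantee at every failure probability down to $e^{-cn}$ and under every moment of order $\alpha>1$, with the noise scale unknown. For $\alpha\le 2$, the leading constant of the bias and the exponent of the tail cannot be jointly improved by any estimator. We then show that these estimators form a complete class up to constants. Given any estimator, a single $k$ matches its worst-case error simultaneously over confidence levels, moment orders and, for $\alpha\le2$, small contamination rates. We also prove that the original fitting algorithm converges.

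Keywords: Complete class; Confidence level; Heavy tails; Huber loss; Unknown scale

## 1 Introduction

Least squares has poor deviation properties when the errors have few moments. A standard remedy (Catoni, 2012; Sun, Zhou and Fan, 2020) is a robust loss whose threshold grows with the sample size. The usual choice is the Huber loss
$$
\ell_\tau(x)=\begin{cases}x^2/2,&|x|\le\tau,\\ \tau|x|-\tau^2/2,&|x|>\tau,\end{cases}
\qquad \psi_\tau(x)=\ell_\tau'(x)=\operatorname{sign}(x)\min(|x|,\tau).
$$
The appropriate $\tau$ depends on the noise scale, the number of finite moments and the desired confidence.

Wang et al. (2021) proposed to determine $\tau$ from a censored moment equation. Their Theorem 2 treats a data-driven truncated mean, at one confidence level, for sufficiently large $n$, and in terms of the uncentered second moment. Their Theorem 3 gives the rate $\sigma\sqrt{(d+z)/n}$ for regression with probability $1-2e^{-z}$, but with a threshold computed from the noise level $\sigma$. Neither theorem covers the joint estimator that they recommend. Li et al. (2025) record its deviation bounds, and the convergence of its algorithm, as open.

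Later work removed the need to know $\sigma$ by other means. For mean estimation, Lee and Valiant (2022) attain the Gaussian constant, and Rubtsov (2026) proves explicit bounds for the self-tuned estimator of Sun (2021). For regression, Li et al. (2025) show that a pair of Catoni-type equations has a root with error of order $\sigma\sqrt{d(z+\log d)/n}$, assuming more than two moments. Oliveira and Resende (2025) obtain optimal rates through a trimmed min–max problem. The closest result is that of Tajdini et al. (2026). Their multi-stage procedure attains the rate $\{(d+z)/n\}^{1-1/\alpha}$ for unknown scale and unknown $\alpha\in(1,2]$. It permits heavier-tailed covariates than we do, and requires $n\gtrsim dz$.

These procedures are tuned to a prescribed $z$. Some such choice is unavoidable, since with unknown variance no mean estimator is sub-Gaussian over a wide range of levels (Devroye et al., 2016). A minimax rate at one level therefore does not settle how estimators compare. One of them might be much better at other levels, or under other moment conditions.

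This paper compares estimators at all levels and under all moment conditions at once. First, we bound the error of the joint estimator of Wang et al. throughout this range (Theorem 1). As a special case, their oracle bound holds without knowledge of $\sigma$ as soon as $n\gtrsim d+z$. Second, we prove matching lower bounds for every sub-Gaussian design (Proposition 2 and Theorem 2). Third, we show that every estimator is dominated, up to a constant factor, by one member of this one-parameter family of convex programs (Theorem 3).

Section 2 defines the estimator and states the upper bound. Section 3 treats optimality, and Section 4 summarizes. Proofs are in the Appendix.

## 2 Data-adaptive Huber regression at all confidence levels

### 2.1 Motivation

An informal example explains the form of the results. Consider estimating the mean of Bernoulli$(q)$ data with $q$ small, so that the centered $L_\alpha$ norm is $\sigma\approx q^{1/\alpha}$. The estimator defined below returns zero if the sample has fewer than about $k$ ones, and returns the sample mean otherwise.

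It can therefore err in two ways. If $q$ is slightly below $k/n$, it ignores the ones, and its error is about $\sigma(k/n)^{1-1/\alpha}$. If $q\approx(k/n)e^{-t/k}$, then $k$ ones occur with probability roughly $e^{-t}$, and the error is about $\sigma(k/n)^{1-1/\alpha}e^{t/(\alpha k)}$. We shall show that, apart from the Gaussian term, nothing worse happens in regression when $k$ is at least the dimension. We shall also show that every estimator has a threshold of this kind.

### 2.2 The joint estimator

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent, with
$$
Y_i=Z_i^\top\theta^*+\varepsilon_i,\qquad Z_i=(1,X_i^\top)^\top\in\mathbb R^p,\quad p=d+1 .
$$
Mean estimation is the case $d=0$. The design assumption is that of Wang et al. (2021).

**Condition 1.** The $X_i$ are identically distributed and $S=\mathbb E(Z_iZ_i^\top)$ is positive definite. The vectors $W_i=S^{-1/2}Z_i$ satisfy $\mathbb P(|\langle u,W_i\rangle|\ge A_0x)\le2e^{-x^2}$ for all unit vectors $u$ and all $x\ge0$.

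Write $\|v\|_S=\|S^{1/2}v\|_2$ and $M_\alpha=\sup_{\|u\|_2=1}(\mathbb E|\langle u,W_i\rangle|^\alpha)^{1/\alpha}$. The number $M_\alpha$ is at least one, is bounded in terms of $(\alpha,A_0)$, and equals one for $\alpha\le2$.

Let $\alpha>1$, $\sigma>0$ and $0\le\gamma<1$. We say that the errors belong to $\mathcal P(\alpha,\sigma,\gamma)$ if, given $X_i$, the law of $\varepsilon_i$ is $(1-\gamma)P+\gamma Q$, where
$$
\int x\,dP=0,\qquad\int|x|^\alpha\,dP\le\sigma^\alpha ,
$$
and $Q$ is arbitrary. Both $P$ and $Q$ may depend on $i$ and $X_i$. The setting of Wang et al. is $\mathcal P(2,\sigma,0)$.

With $r_i=Y_i-Z_i^\top\theta$ and $0<k<n$, the estimating equations are
$$
\sum_{i=1}^n\psi_\tau(r_i)Z_i=0,\qquad\sum_{i=1}^n\min(r_i^2/\tau^2,1)=k. \tag{1}
$$
Systems (13) and (21) of Wang et al. correspond to $k=(1-d/n)(d+z)$. They solve (1) by alternating between the second equation in $\tau$ and the first in $\theta$.

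System (1) has the form of Huber's Proposal 2. It therefore comes from a jointly convex criterion (Huber, 1981, Chapter 7),
$$
F_k(\theta,\tau)=\frac{k\tau}2+\sum_{i=1}^n\max_{|w|\le1}\Big(wr_i-\frac{\tau w^2}2\Big),\qquad\tau\ge0 .
$$
The $i$th summand equals $\ell_\tau(r_i)/\tau$ for $\tau>0$ and $|r_i|$ for $\tau=0$. Let $(\hat\theta_k,\hat\tau_k)$ be any minimizer, with residuals $\hat r_i$, and put $\psi_0=0$.

**Proposition 1.**

(i) A minimizer exists. Those with $\hat\tau_k>0$ are exactly the solutions of (1), and every minimizer satisfies
$$
\sum_{i=1}^n\psi_{\hat\tau_k}(\hat r_i)Z_i=0,\qquad\#\{i:|\hat r_i|>\hat\tau_k\}\le k. \tag{2}
$$

(ii) Suppose that every subfamily of at least $n-k$ of the vectors $(Z_i,Y_i)$ spans $\mathbb R^{p+1}$. Then the minimizer is unique and solves (1), and the alternating algorithm converges to it from any initial $\theta$.

The hypothesis of (ii) holds almost surely if $n-k\ge p+1$ and the $(X_i,Y_i)$ have Lebesgue densities. The statistical results below do not need it.

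### 2.3 Deviation bounds

**Theorem 1.** Assume Condition 1 and fix $\eta\in(0,1]$. There are constants $c_0=c_0(\eta,A_0)\in(0,1]$ and $C=C(\alpha,\eta,A_0)$ such that the following hold for all $\alpha>1$ and all $k,t\ge1$ with $p+k+t\le c_0n$.

(i) If the errors belong to $\mathcal P(\alpha,\sigma,0)$, then with probability at least $1-e^{-t}$ every minimizer satisfies
$$
\|\hat\theta_k-\theta^*\|_S\le(1+\eta)M_\alpha\,\sigma\Big(\frac kn\Big)^{1-\frac1\alpha}+C\sigma\sqrt{\frac{p+t}n}\,\bigg\{1+\Big(\frac nk\Big)^{\frac1\alpha-\frac12}e^{(1+\eta)t/(\alpha k)}\bigg\}. \tag{3}
$$

(ii) If $\alpha\le2$ and $n\gamma\le c_0ke^{-(1+\eta)t/k}$, the same holds on $\mathcal P(\alpha,\sigma,\gamma)$ with $C$ in place of $(1+\eta)M_\alpha$.

The estimator does not depend on $\alpha$, $\sigma$, $\gamma$ or $t$.

**Remark 1.** Under finite variance, (3) becomes
$$
\|\hat\theta_k-\theta^*\|_S\le(1+\eta)\sigma\sqrt{\frac kn}+C\sigma\sqrt{\frac{p+t}n}\;e^{(1+\eta)t/(2k)} .
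$$
Take $k=(1-d/n)(d+z)$ and $t=z\ge1$. This gives the bound of Theorem 3 of Wang et al., under the same scaling $n\gtrsim d+z$, for the data-driven estimator. For $d=0$, in contrast to their Theorem 2, the bound involves the variance and the required sample size does not depend on the distribution. For $\alpha<2$, the same estimator attains the rate $\sigma\{(d+z)/n\}^{1-1/\alpha}$.

**Remark 2.** The oracle analysis needs $\tau\gtrsim\sigma$ to give the loss curvature. No such lower bound holds for $\hat\tau_k$, which is zero in the example of Section 2.1. We obtain curvature from (2) instead: at most $k$ residuals are clipped, however small $\hat\tau_k$ is. Controlling a design after arbitrary deletions is a familiar device in robust regression; see Pensia, Jog and Loh (2020).

## 3 Optimality among all estimators

Fix $n$ and a design law satisfying Condition 1. For any estimator $\tilde\theta$, which may depend on this law, define
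$$
R(\tilde\theta;\alpha,\gamma,t)=\inf\Big\{r\ge0:\ \sup\,\mathbb P\big(\|\tilde\theta-\theta^*\|_S>r\sigma\big)\le e^{-t}\Big\}.
$$
The supremum is over $\theta^*\in\mathbb R^p$, $\sigma>0$ and errors in $\mathcal P(\alpha,\sigma,\gamma)$, and $\inf\emptyset=\infty$. Thus $R$ is the best guarantee that $\tilde\theta$ admits when the scale is unknown. It is nondecreasing in $\gamma$ and $t$, and a finite infimum is attained.

### 3.1 Lower bounds

**Proposition 2.** Let $\alpha>1$, $t\ge1$ and $p\le n$. For some $c=c(\alpha,A_0)>0$, every estimator satisfies
$$
R(\tilde\theta;\alpha,0,t)\ge c\bigg\{\sqrt{\frac{p+t}n}+\Big(\frac pn\Big)^{1-1/\alpha}\bigg\}.
$$

The first term is the classical Gaussian bound. Tajdini et al. (2026) obtain the second for a design of their construction. Here it is needed, and proved, for every design satisfying Condition 1.

The next result links different levels and different moment orders.

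**Theorem 2.** Fix $\alpha_0>1$ and $\eta\in(0,1)$. There are $c,C>0$, depending only on $(\alpha_0,\eta)$, with the following property. If $C\le k\le cn$ and
$$
R(\tilde\theta;\alpha_0,0,1)\le(k/n)^{1-1/\alpha_0},
$$
then for all $\alpha>1$ and $t\ge Ck$,
$$
R(\tilde\theta;\alpha,0,t)\ge c\,(k/n)^{1-1/\alpha}\,e^{(1-\eta)t/(\alpha k)} .
$$

The proof quantifies the comparison of two rare-event laws that Devroye et al. (2016) used for their impossibility result.

**Remark 3.** Let $\alpha\le2$ and $p\ll k\ll n$. By Theorem 1, the risk of $\hat\theta_k$ at $t=1$ is at most $\{1+o(1)\}(k/n)^{1-1/\alpha}$. For $k\ll t\ll n$, its exponential growth rate in $t$ is at most $\{1+o(1)\}/(\alpha k)$. By Theorem 2, no estimator can reduce one of these two quantities by a fixed factor without increasing the other.

### 3.2 A complete class theorem

**Theorem 3.** Assume Condition 1. There is $c=c(A_0)>0$ such that the following holds when $p\le cn$. For every estimator $\tilde\theta$ there exists $k\in[p,n)$ for which
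$$
R(\hat\theta_k;\alpha,\gamma,t)\le C(\alpha,A_0)\,R(\tilde\theta;\alpha,\gamma,t)
$$
simultaneously for all $1\le t\le cn$ and all $(\alpha,\gamma)$ such that
$$
\alpha>1,\ \gamma=0,\qquad\text{or}\qquad 1<\alpha\le2,\ 0\le\gamma\le c .
$$

The value of $k$ depends on the competitor but not on $(\alpha,\gamma,t)$, and the constant does not depend on the competitor. The competitor may use cross-validation, Lepski's method or unlimited computation. Whatever compromise it makes among these guarantees, system (1) can make the same one up to constants.

The results also determine the range of levels over which a single estimator can be sub-Gaussian.

**Corollary 1.** For $\alpha\ge2$, put
$$
k_\alpha=p\,(n/p)^{(\alpha-2)/(2\alpha-2)},\qquad z_\alpha=k_\alpha\log(ek_\alpha/p).
$$

(i) If $p\le c(A_0)n$, then $R(\hat\theta_{3k_\alpha};\alpha,0,t)\le C(\alpha,A_0)\sqrt{(p+t)/n}$ for all $1\le t\le z_\alpha$.

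(ii) Let $L>0$ and $p\le c(\alpha,L)n$. If $R(\tilde\theta;\alpha,0,t)\le L\sqrt{(p+t)/n}$ both at $t=1$ and at $t=z$, then $z\le C(\alpha,L)z_\alpha$.

Under finite variance, the choice of a confidence level can thus be avoided exactly for $t\lesssim p$. Under four moments, the range is $t\lesssim n^{1/3}p^{2/3}\log(n/p)$. Here $\sigma$ is the $L_\alpha$ scale, and no lower bound on the variance is assumed. Wider ranges are possible under assumptions that supply one (Devroye et al., 2016; Minsker, Ndaoud and Wang, 2022).

## 4 Summary

The censored moment equation yields an estimator with the oracle rate at the optimal sample size, without knowledge of the noise scale or the moment order. Its remaining parameter $k$ indexes, up to constants, every attainable compromise among the guarantees in Theorem 3.

The comparison is between worst-case risks and allows a constant factor. In particular, we do not improve the Gaussian constant of Lee and Valiant (2022) at a single level. Heavy-tailed covariates, sparse regression, and contamination when $\alpha>2$ are not covered.

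# Appendix

## A Proofs of results in Section 2

We drop the subscript $k$ from $F_k$, $\hat\theta_k$ and $\hat\tau_k$.

### A.1 Proof of Proposition 1

*Proof of (i).* The function $F$ is continuous and convex. Choosing $w=\operatorname{sign}(r_i)\sqrt{k/(2n)}$ in each summand gives
$$
F\ge\sqrt{k/(2n)}\sum_i|r_i|+k\tau/4 .
$$
The residual vector ranges over an affine subspace, so the minimum is attained.

For $\tau>0$, $F$ is differentiable, with
$$
\nabla_\theta F=-\frac1\tau\sum_i\psi_\tau(r_i)Z_i,\qquad 2\,\partial_\tau F=k-\sum_i\min(r_i^2/\tau^2,1).
$$
This gives the equivalence with (1), which implies (2). If $\hat\tau=0$, the first part of (2) is trivial. The second holds because the right derivative in $\tau$, namely $(k-\#\{i:\hat r_i\ne0\})/2$, must be nonnegative.

*Proof of (ii).* By the spanning hypothesis, the sublevel sets of $F$ are compact, and every $\theta$ has more than $k$ nonzero residuals. Hence $F(\theta,\cdot)$ is minimized only at positive $\tau$. Both steps of the algorithm are therefore well defined, and each minimizes $F$ in one block of variables.

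Suppose that a segment of minimizers starts at $(\theta,\tau)$ in direction $(\dot\theta,\dot\tau)$. Each convex summand of $F$ is then affine along it. By (1), the set $I=\{i:|r_i|<\tau\}$ has at least $n-k$ elements. For $i\in I$, the summand is locally $r_i^2/(2\tau)$, and its second derivative along the segment is $(Z_i^\top\dot\theta+r_i\dot\tau/\tau)^2/\tau$. Thus
$$
(\dot\tau/\tau)Y_i+Z_i^\top(\dot\theta-\theta\dot\tau/\tau)=0,\qquad i\in I .
$$
The spanning hypothesis forces $\dot\tau=0$ and $\dot\theta=0$, which proves uniqueness.

Convergence follows from the standard argument for block descent. Let $\tau^{(j)}$ minimize $F(\theta^{(j-1)},\cdot)$ and let $\theta^{(j)}$ minimize $F(\cdot,\tau^{(j)})$. The objective values decrease to a limit $F_\infty$. Take a limit point $(\bar\theta,\bar\tau)$ of $(\theta^{(j-1)},\tau^{(j)})$. By continuity, $F(\bar\theta,\bar\tau)=F_\infty$, while $F(\bar\theta,\tau)\ge F_\infty$ and $F(\theta,\bar\tau)\ge F_\infty$ for all $\tau$ and $\theta$. Hence $\bar\tau>0$ and the gradient vanishes at $(\bar\theta,\bar\tau)$, so $F_\infty=\min F$. Compactness and uniqueness give convergence of the whole sequence. □

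### A.2 Preliminaries

For $T>0$, put $\xi_i=\psi_T(\varepsilon_i)/T$ and $V=\sum_i\xi_i^2$. For $u\in\mathbb R^p$, write $a_i=\langle u,W_i\rangle$ and define the seminorm
$$
B(u)=\Big|\sum_i\xi_ia_i\Big|+\sum_i|a_i|\mathbf 1\{|\varepsilon_i|>T\}+\max_{|J|\le k}\sum_{i\in J}|\xi_ia_i| .
$$
Let $B=\sup_{\|u\|_2=1}B(u)$. For $\nu\in(0,1/2)$, let $\mathcal D$ be the event that
$$
\sum_{i}W_iW_i^\top\preceq4nI\qquad\text{and}\qquad\sum_{i\notin J}W_iW_i^\top\succeq(1-\nu)nI\ \text{ for all }|J|\le2k .
$$

**Lemma 1.** Suppose that $\mathcal D$ holds and that
$$
\sqrt V+\frac{2B}{(1-\nu)\sqrt n}<\sqrt k. \tag{4}
$$
Then $\hat\tau\le T$ and $\|\hat\theta-\theta^*\|_S\le TB/\{(1-\nu)n\}$.

*Proof.* Write $S^{1/2}(\hat\theta-\theta^*)=\Delta u$ with $\Delta\ge0$ and $\|u\|_2=1$, so that $\hat r_i=\varepsilon_i-\Delta a_i$. Let
$$
J=\{i:|\hat r_i|>\hat\tau\}\cup\{i:|\varepsilon_i|>T\}.
$$
The first set has at most $k$ elements by (2), and the second has at most $V<k$.

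For $i\notin J$, we have $\psi_{\hat\tau}(\hat r_i)a_i=T\xi_ia_i-\Delta a_i^2$. For $i\in J$,
$$
\psi_{\hat\tau}(\hat r_i)a_i\le\psi_{\hat\tau}(\varepsilon_i)a_i\le T\xi_ia_i+\max(T,\hat\tau)|\xi_ia_i| .
$$
The first inequality uses the monotonicity of $\psi_{\hat\tau}$. The second holds because $\psi_{\hat\tau}(\varepsilon_i)$ and $\psi_T(\varepsilon_i)$ both lie between $0$ and $\max(T,\hat\tau)\xi_i$. Summing over $i$, and using (2) and $\mathcal D$, gives
$$
(1-\nu)n\Delta\le\max(T,\hat\tau)B. \tag{5}
$$

Suppose that $\hat\tau>T$. Then (1) holds, and $|\psi_{\hat\tau}(\varepsilon_i)|/\hat\tau\le|\xi_i|$. Since $\psi_{\hat\tau}$ is 1-Lipschitz,
$$
\sqrt k=\frac1{\hat\tau}\Big\{\sum_i\psi_{\hat\tau}^2(\hat r_i)\Big\}^{1/2}\le\sqrt V+\frac{2\sqrt n\,\Delta}{\hat\tau}\le\sqrt V+\frac{2B}{(1-\nu)\sqrt n}.
$$
This contradicts (4). So $\hat\tau\le T$, and (5) gives the error bound. □

For a unit vector $u$, integrating the tail bound in Condition 1 gives
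$$
\mathbb E\exp\{a_i^2/(2A_0^2)\}\le3. \tag{6}
$$

**Lemma 2.** There is $c=c(\nu,A_0)>0$ such that $\mathbb P(\mathcal D^c)\le e^{-t}/3$ whenever $k,t\ge1$ and $p+k+t\le cn$.

*Proof.* We use Theorem 5.39 of Vershynin (2012). For an $n\times p$ matrix with independent isotropic sub-Gaussian rows, all singular values lie within $C'\sqrt p+y$ of $\sqrt n$ with probability at least $1-2e^{-c'y^2}$. Here $c'$ and $C'$ depend only on the sub-Gaussian constant. Take $y=\nu\sqrt n/8$ and $c$ small. Then
$$
(1-\nu/2)nI\preceq\sum_iW_iW_i^\top\preceq4nI
$$
except with probability $2e^{-c'\nu^2n/64}$.

Let $m=\lfloor2k\rfloor$. The unit sphere has a $1/4$-net of size at most $9^p$. The norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. By (6), Markov's inequality and a union bound,
$$
\mathbb P\Big(\max_{|J|=m}\Big\|\sum_{i\in J}W_iW_i^\top\Big\|>\frac{\nu n}2\Big)\le9^p\Big(\frac{3en}m\Big)^me^{-\nu n/(8A_0^2)} .
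$$
For small $c$, the two failure probabilities sum to at most $e^{-t}/3$. □

The next inequality is of self-normalized type. Restricting to $\{V\le k\}$ removes the linear term of Bernstein's inequality, which lets us take $t$ of order $n$ even when $k$ is small.

**Lemma 3.** Fix a unit vector $u$, and suppose that $\mathbb E(\xi_i^2\mid X_i)\le k/n$ for all $i$. Let $g_i$ be a function of $(X_i,\varepsilon_i)$ with $|g_i|\le3|\xi_ia_i|$. Then, for all $x>0$,
$$
\mathbb P\Big\{\sum_i(g_i-\mathbb Eg_i)>12A_0\sqrt{kx},\ V\le k\Big\}\le e^{-x}.
$$

*Proof.* Put $h_i=g_i/3$ and, for $\lambda>0$, $y_i=\lambda h_i-A_0^2\lambda^2\xi_i^2$. Then $y_i\le\lambda h_i$ and $y_i\le a_i^2/(4A_0^2)$. It follows that
$$
e^{y_i}\le1+\lambda h_i+\tfrac12\lambda^2h_i^2\,e^{a_i^2/(4A_0^2)} .
$$
For $h_i\le0$, this comes from $e^y\le1+y+y^2/2$ at $y=\lambda h_i$. For $h_i>0$, it comes from $e^y\le1+y+y^2e^y/2$ at $y=\max(y_i,0)$.

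By (6) and the inequality $y\le e^{y-1}$, we have $\mathbb E\{a_i^2e^{a_i^2/(4A_0^2)}\}\le6A_0^2$. Hence
$$
\mathbb Ee^{y_i}\le\exp(\lambda\mathbb Eh_i+3A_0^2\lambda^2k/n).
$$
By independence and Markov's inequality, with probability at least $1-e^{-x}$,
$$
\sum_i(h_i-\mathbb Eh_i)\le A_0^2\lambda(V+3k)+x/\lambda .
$$
Take $\lambda=\sqrt{x/k}/(2A_0)$. □

### A.3 Proof of Theorem 1

We prove both parts together, with $\gamma=0$ in part (i). Set $\nu=\eta/12$ and
$$
\beta=1+\frac{t+2}{(1-4\nu)k},\qquad T_0=\sigma\Big(\frac nk\Big)^{1/\alpha},\qquad T=A\max\Big\{\sigma\sqrt{\frac nk},\ T_0\,\beta^{1/2}e^{\beta/\alpha}\Big\}.
$$
Here $A=A(\alpha,\eta,A_0)$ is chosen so that $A\ge3/\nu$, $A\ge2M_\alpha$ and $A^{1-\alpha}\le\nu$. Note that
$$
\beta\le4+(1+\eta/2)t/k. \tag{7}
$$
Taking $c_0\le\nu e^{-4}$ therefore ensures that $n\gamma e^\beta\le\nu k$.

*Step 1 (Bounding $V$).* Under the uncontaminated conditional law $P$,
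$$
\mathbb E_P\,\xi_i^2\le\Big(\frac\sigma T\Big)^{\min(\alpha,2)}\le\frac k{An},\qquad e^\beta P(\beta\xi_i^2>1)\le e^\beta\beta^{\alpha/2}\Big(\frac\sigma T\Big)^\alpha\le\frac k{An}.
$$
In particular, $\mathbb E(\xi_i^2\mid X_i)\le k/(An)+\gamma\le k/n$. Since $e^y-1\le2y$ on $[0,1]$,
$$
\mathbb Ee^{\beta\xi_i^2}-1\le\frac kn\Big(\frac{2\beta+1}A+\nu\Big)\le\frac{2\nu\beta k}n .
$$
Consequently,
$$
\mathbb P\{V>(1-2\nu)k\}\le e^{-(1-4\nu)\beta k}\le e^{-t-2}. \tag{8}
$$

*Step 2 (Bounding $B$).* Let $w=M_\alpha T_0$ and $s=(1-1/\alpha)w$. For a unit vector $u$, put
$$
g_i(u)=\xi_ia_i+|a_i|\mathbf 1\{|\varepsilon_i|>T\}+(|\xi_ia_i|-s/T)_+ .
$$
Then $|g_i(u)|\le3|\xi_ia_i|$ and
$$
B(u)\le ks/T+\max_{\pm}\sum_ig_i(\pm u).
$$

We bound the mean of $Tg_i(u)$ in three parts.

- Since $P$ is centered, the first two terms have conditional $P$-mean at most $|a_i|\,\mathbb E_P(|\varepsilon_i|\mathbf 1\{|\varepsilon_i|>T\})\le|a_i|\sigma^\alpha T^{1-\alpha}$. As $\mathbb E|a_i|\le1$ and $T\ge AT_0$, they contribute at most $\nu kT_0/n$.
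- Young's inequality gives $(y-s)_+\le y^\alpha/(\alpha w^{\alpha-1})$ for $y\ge0$. With $y=|\varepsilon_ia_i|$, the third term contributes at most $kw/(\alpha n)$ under $P$.
- The contaminating law contributes at most $3\gamma T$.

Therefore
$$
ks+T\sum_i\mathbb Eg_i(u)\le(M_\alpha+\nu)kT_0+3n\gamma T .
$$

Take a symmetric $\nu$-net of the unit sphere with at most $(6/\nu)^p$ points. Since $B(\cdot)$ is a seminorm, $(1-\nu)B$ is at most its maximum on the net. Apply Lemma 3 at each point of the net with $x=t+2+p\log(6/\nu)$. Outside an event of probability $e^{-t-2}$, the inequality $V\le k$ implies
$$
(1-\nu)TB\le(M_\alpha+\nu)kT_0+3n\gamma T+12A_0T\sqrt{kx}. \tag{9}
$$

*Step 3 (Conclusion).* By Lemma 2, (8) and Step 2, with probability at least $1-e^{-t}$ we have $\mathcal D$, $\sqrt V\le(1-\nu)\sqrt k$ and (9). Since $T\ge2M_\alpha T_0$ and $3n\gamma\le k$, (9) gives
$$
B\le C(\eta,A_0)\sqrt{k(p+k+t)} .
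$$
Thus (4) holds if $c_0=c_0(\eta,A_0)$ is small enough. Lemma 1 and (9) yield
$$
\|\hat\theta-\theta^*\|_S\le\frac1{(1-\nu)^2}\bigg\{(M_\alpha+\nu)\sigma\Big(\frac kn\Big)^{1-1/\alpha}+3\gamma T+\frac{12A_0T\sqrt{kx}}n\bigg\}.
$$

We have $(1+\nu)/(1-\nu)^2\le1+\eta$, and (7) gives $\beta^{1/2}e^{\beta/\alpha}\le Ce^{(1+\eta)t/(\alpha k)}$. This proves (i).

For $\alpha\le2$, the maximum defining $T$ is attained by its second argument. Hence
$$
\gamma T\le\nu A\sigma(k/n)^{1-1/\alpha}\beta^{1/2}e^{-(1-1/\alpha)\beta}\le C\sigma(k/n)^{1-1/\alpha},
$$
which proves (ii). □

## B Proofs of results in Section 3

### B.1 Preliminaries

Let $\mathbb P_q$ denote the model in which the $Y_i$ are Bernoulli$(q)$ and independent of the covariates. Then $\theta^*=(q,0,\dots,0)^\top$ and
$$
\mathbb E_q|Y_i-q|^\alpha\le q(1+q^{\alpha-1})\le2q. \tag{10}
$$
Given an estimator $\tilde\theta$, put $\tilde\mu=\langle\mathbb EZ_1,\tilde\theta\rangle$. Jensen's inequality gives $|\langle\mathbb EZ_1,v\rangle|\le\|v\|_S$ for every $v$. In particular, $|\tilde\mu-q|\le\|\tilde\theta-\theta^*\|_S$.

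**Lemma 4.** Let $\nu,\omega\in(0,1]$ and $q\le1/2$. Suppose that $\ell=nq\ge4/\nu^2$ and $\mathbb P_q(\tilde\mu\ge\omega q)\ge1/2$. For $t\ge1$, put
$$
q_t=q\exp\Big\{-\frac{(t-2)_+}{(1+\nu)\ell}\Big\}.
$$
Then, for every $\alpha>1$,
$$
R(\tilde\theta;\alpha,0,t)\ge\frac{\omega q-q_t}{(2q_t)^{1/\alpha}},\qquad\text{and}\qquad R(\tilde\theta;\alpha,\gamma,t)=\infty\ \text{ if }\gamma\ge q_t .
$$

*Proof.* We first show that
$$
\mathbb P_{q_t}(\tilde\mu\ge\omega q)>e^{-t}. \tag{11}
$$
For $t\le2$, this follows from the hypothesis. For $t>2$, let $N=\sum_iY_i$ and $E=\{\tilde\mu\ge\omega q,\ N\le(1+\nu)\ell\}$. Chebyshev's inequality gives $\mathbb P_q(E)\ge1/4$. On $E$,
$$
d\mathbb P_{q_t}/d\mathbb P_q\ge(q_t/q)^N\ge e^{2-t}.
$$
Hence $\mathbb P_{q_t}(E)\ge e^{2-t}/4>e^{-t}$.

The first claim follows from (10) and (11). If $\gamma\ge q_t$, the law $\mathbb P_{q_t}$ also arises from $\theta^*=0$ and errors with law $(1-q_t)\delta_0+q_t\delta_1$. These errors belong to $\mathcal P(\alpha,\sigma,\gamma)$ for every $\sigma>0$. Letting $\sigma\to0$ in (11) gives the second claim. □

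### B.2 Proof of Proposition 2

We use two standard inequalities (Tsybakov, 2009, Chapter 2). By Fano's inequality, if $M$ laws each have divergence at most $K$ from a common law, any test among them has maximal error probability at least $1-(K+\log2)/\log M$. By the Bretagnolle–Huber inequality, any test between two laws at divergence $K$ has maximal error probability at least $e^{-K}/4$.

By a volume comparison, the unit ball of $\mathbb R^p$ contains at least $8^p$ points $v$ whose mutual distances exceed $1/8$. Suppose that for each $v$ there is a model with $S^{1/2}\theta^*=bv$ and errors in $\mathcal P(\alpha,\sigma,0)$. Suppose also that each sample law has divergence at most $p/2$ from a common law. Since $1-(1/2+\log2)/\log8>e^{-1}$, Fano's inequality gives
$$
R(\tilde\theta;\alpha,0,1)\ge b/(16\sigma). \tag{12}
$$

*The Gaussian term.* For standard normal errors, the divergence between the sample laws at $\theta$ and $\theta'$ is $n\|\theta-\theta'\|_S^2/2$. So (12) applies with $b=\sqrt{p/n}$ and with $\sigma$ depending only on $\alpha$. For $t\ge3$, take two parameters at distance $\sqrt{t/n}$. As $e^{-t/2}/4>e^{-t}$, we obtain $R(\tilde\theta;\alpha,0,t)\ge c\sqrt{t/n}$. These two bounds give the first term, which dominates the second when $\alpha\ge2$.

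*The heavy-tailed term.* Let $\alpha<2$ and $\alpha'=\alpha/(\alpha-1)>2$. For $\rho\in(0,1/4]$, put
$$
b=\rho^{1/\alpha'},\quad a=\langle v,W_i\rangle,\quad w=\max(1,|a|^{\alpha'}),\quad\pi=\min(1,\rho w),\quad s=\pi^{-1/\alpha}.
$$
Given $X_i$, let $Y_i$ have law
$$
(1-\pi)\delta_0+\pi\,\mathcal N(ba/\pi,\ s^2).
$$
Its conditional mean is $ba$, as the linear model requires.

If $\rho w>1$, the error is standard normal. Otherwise $|ba|\le\pi^{1/\alpha'}\le1$ and $|ba|/\pi\le s$, so the conditional $L_\alpha$ norm of $Y_i$ is at most $2s\pi^{1/\alpha}=2$. In both cases, the errors belong to $\mathcal P(\alpha,3,0)$.

As the common law, take $Y_i$ independent of $X_i$ with distribution $(1-\rho)\delta_0+\rho\,\mathcal N(0,s_0^2)$, where $s_0=\rho^{-1/\alpha}$. The conditional divergence is
$$
(1-\pi)\log\frac{1-\pi}{1-\rho}+\pi\bigg\{\Big(1+\frac1\alpha\Big)\log\frac\pi\rho+\frac{s^2+(ba/\pi)^2}{2s_0^2}-\frac12\bigg\}.
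$$
We have $\rho\le\pi\le\rho w$, $s\le s_0$, and $(ba/\pi)^2/s_0^2\le\max(1,a^2)\le w$. The divergence is therefore at most
$$
\rho w(2\log w+w/2)\le2\rho w^2 .
$$
By Condition 1, $C_1=\sup_{\|v\|_2\le1}\mathbb Ew^2$ is bounded in terms of $(\alpha,A_0)$. Take $\rho=p/(4C_1n)$. The sample divergence is then at most $p/2$, and (12) gives $R(\tilde\theta;\alpha,0,1)\ge\rho^{1-1/\alpha}/48$. □

### B.3 Proof of Theorem 2

Let $\nu=\eta/2$ and $q=(1+\nu)k/n$, and define $\omega>0$ by $1-2\omega=(1+\nu)^{-(1-1/\alpha_0)}$. Choose $c$ and $C$ so that $q\le1/2$, $q^{\alpha_0-1}\le\omega$ and $nq\ge4/\nu^2$.

By (10) and the hypothesis, with $\mathbb P_q$-probability at least $1-e^{-1}$,
$$
|\tilde\mu-q|\le(k/n)^{1-1/\alpha_0}\,q^{1/\alpha_0}(1+\omega)=(1-2\omega)(1+\omega)q\le(1-\omega)q .
$$
So Lemma 4 applies. If $C$ is large and $t\ge Ck$, then $q_t\le\omega q/2$, and
$$
R(\tilde\theta;\alpha,0,t)\ge\frac\omega4\,q^{1-1/\alpha}\exp\Big\{\frac{t-2}{\alpha(1+\nu)^2k}\Big\}.
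$$
The result follows because $(1+\nu)^{-2}\ge1-\eta$ and $k\ge1$. □

### B.4 Proof of Theorem 3

*Step 1 (The upper bound).* Apply Theorem 1 with $\eta=1$, and let $c_0$ be its constant. For $k\ge p$, we have $\sqrt{(p+t)/k}\le C(\alpha)e^{t/(\alpha k)}$. Hence, if $k\ge p$ and $p+k+t\le c_0n$,
$$
R(\hat\theta_k;\alpha,\gamma,t)\le C\bigg\{\sqrt{\frac{p+t}n}+\Big(\frac kn\Big)^{1-1/\alpha}e^{3t/(\alpha k)}\bigg\}. \tag{13}
$$
This holds when $\gamma=0$, and also when $\alpha\le2$ and $n\gamma\le c_0ke^{-2t/k}$. Set $c=c_0^2/(3e^2)$.

*Step 2 (The threshold of the competitor).* Define
$$
m=n\sup\{q\in(0,1/2]:\ \mathbb P_q(\tilde\mu\ge q/2)<1/2\},
$$
with $\sup\emptyset=0$. This number does not depend on $(\alpha,\gamma,t)$. For every $q$ in the set, the error exceeds $q/2$ with probability more than $1/2$. By (10), $R(\tilde\theta;\alpha,0,1)\ge(m/n)^{1-1/\alpha}/4$.

Put $\ell=2m+4p$. Combining the last bound with Proposition 2 gives
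$$
R(\tilde\theta;\alpha,\gamma,t)\ge c'(\alpha,A_0)\bigg\{\sqrt{\frac{p+t}n}+\Big(\frac\ell n\Big)^{1-1/\alpha}\bigg\}. \tag{14}
$$
We choose
$$
k=\min(6\ell/c_0,\ c_0n/3).
$$
Then $k\ge p$, and $p+k+t\le c_0n$ for all $t\le cn$.

*Step 3 (The case $k=c_0n/3$).* Here $t\le k$ and $n\gamma\le cn=c_0ke^{-2}$, so (13) applies. Its exponential factor is at most $e^3$, and $k\le6\ell/c_0$. The claim follows from (14).

*Step 4 (The case $k=6\ell/c_0$).* Let $q=\ell/n$. Then $m/n<q\le1/2$, so $\mathbb P_q(\tilde\mu\ge q/2)\ge1/2$. Since $\ell\ge4$, Lemma 4 applies with $\nu=1$ and $\omega=1/2$, and
$$
nq_t\le2\ell e^{-t/(2\ell)}\le c_0ke^{-2t/k}. \tag{15}
$$

If $\gamma\ge q_t$, the risk of $\tilde\theta$ is infinite and there is nothing to prove. If $\gamma<q_t$, then (15) shows that (13) applies. For $t\le k$, we conclude from (14) as before. For $t>k\ge6\ell$, (15) gives $q_t\le q/4$, and Lemma 4 yields
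$$
R(\tilde\theta;\alpha,\gamma,t)\ge\frac1{16}\Big(\frac\ell n\Big)^{1-1/\alpha}e^{t/(2\alpha\ell)}\ge\frac{c_0}{96}\Big(\frac kn\Big)^{1-1/\alpha}e^{3t/(\alpha k)} .
$$
Together with (14), this bounds both terms of (13). □

### B.5 Proof of Corollary 1

Note that $(k_\alpha/n)^{1-1/\alpha}=\sqrt{p/n}$ and $p\le k_\alpha\le\sqrt{np}$. In particular, $z_\alpha/n\le\sqrt{p/n}\,\log(en/p)$, which is small when $p/n$ is small.

*Proof of (i).* With $k=3k_\alpha$, the second term in (13) is at most $3\sqrt{p/n}\,e^{t/(2k_\alpha)}$. The exponential is at most $\sqrt e$ for $t\le k_\alpha$. For $k_\alpha<t\le z_\alpha$, it is at most $\sqrt{ek_\alpha/p}\le\sqrt{et/p}$.

*Proof of (ii).* Take $k=C_1k_\alpha$ with $C_1=C_1(\alpha,L)$ large. The hypothesis at $t=1$ allows us to apply Theorem 2 with $\alpha_0=\alpha$ and $\eta=1/2$. Either $z\le Ck$, and we are done, or
$$
c\sqrt{p/n}\;e^{z/(2\alpha k)}\le L\sqrt{2z/n}.
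$$
In the second case, $y=z/k$ satisfies $e^{y/\alpha}\le C'yk/p$. This forces $y\le C''\log(ek/p)$, and hence $z\le C(\alpha,L)z_\alpha$. □
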